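# Efficient Learning with Nasty Noise from a Sample Linear in the VC-Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bshouty, Eiron and Kushilevitz proved a composition theorem for learning with nasty noise of rate $\eta$. Arbitrary boolean functions of $k$ concepts, taken from a learnable class of constant VC-dimension $d$, can be learned to error $2\eta+\Delta$ in polynomial time. Their algorithm uses $(k/\Delta)^{O(d2^d)}$ examples. Without a limit on the running time, $O(V/\Delta^2)$ examples suffice, where $V$ is the VC-dimension of the composed class.

We close this gap. For every such class we give a polynomial-time algorithm with error $2\eta+\Delta$ that uses $O((V+\log(1/\delta))/\Delta^2)$ examples, with no additional logarithmic factors. The dependence on $V$ and the dependence on $\Delta$ are each optimal. The algorithm does not minimize disagreement over the composed class, which can be NP-hard. It solves a convex relaxation, and we show that this costs only a constant factor in the sample size.

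For randomized hypotheses the best possible error is $3\eta/2$. We come within $\Delta$ of it in polynomial time, with a sample that is either linear in $V$ or quadratic in $1/\Delta$. For compositions of half-spaces in a fixed dimension we achieve both at once, up to logarithmic factors.

## 1 Introduction

In the *nasty noise* model of Bshouty, Eiron and Kushilevitz [7], an adversary inspects the learner's entire sample and then replaces about an $\eta$ fraction of it. They showed that deterministic hypotheses cannot guarantee error below $2\eta$, and gave two algorithms that approach this limit.

The first [7, Theorem 7] learns any class of VC-dimension $V$ to error $2\eta+\Delta$ from $O((V+\log(1/\delta))/\Delta^2)$ examples. It searches for a concept that nearly agrees with the sample, and need not be efficient.

The second, their main result [7, Theorem 8], is an efficient *composition theorem* in the line of [3, 6, 8]. It learns all targets $f(g_1,\dots,g_k)$, where $f$ is any boolean function and the $g_i$ come from a class $\mathcal C$ that is learnable from a class $\mathcal H$ of constant VC-dimension $d$. The algorithm builds a partition that approximates every concept of $\mathcal C$ to accuracy about $\Delta/k$, and takes a vote in each cell. The number of cells enters the sample size, which is $(k/\Delta)^{O(d2^d)}$ for constant confidence.

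Blanc [4] recently showed that randomized hypotheses achieve error $3\eta/2+\Delta$ from $O(V/\Delta^2)$ examples, and that $3\eta/2$ is optimal. His algorithm calls an oracle for empirical risk minimization (ERM) over the target class. For compositions this is a serious obstacle: even deciding whether a planar sample is consistent with a function of $k$ half-planes is NP-complete [19].

We show that the sample size of the first algorithm of [7] can be achieved in polynomial time, in the full generality of the second. Let $V_k$ be the VC-dimension of the class of compositions of $k$ members of $\mathcal H$. Our main result, Theorem 4, learns to error $\epsilon=2\eta+\Delta$ in polynomial time from

$$O\!\left(\epsilon\,\log^{O(1)}\frac e\epsilon\cdot\frac{V_k+\log(1/\delta)}{\Delta^2}\right)\;=\;O\!\left(\frac{V_k+\log(1/\delta)}{\Delta^2}\right)$$

examples, where the constants depend only on $d$. For functions of $k$ half-spaces in $\mathbb R^n$, with $n$ and $\delta$ fixed, this is $O(k^n/\Delta^2)$. Table 1 compares the results. In it, $d^*<2^{d+1}$ denotes the dual VC-dimension of $\mathcal H$.

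| Result | Error | Examples | Polynomial time |
|---|---|---|---|
| [7, Theorem 7] | $2\eta+\Delta$ | $O(V_k/\Delta^2)$ | given an ERM oracle |
| [7, Theorem 8] | $2\eta+\Delta$ | $(k/\Delta)^{O(d2^d)}$ | yes |
| **Theorem 4** | $2\eta+\Delta$ | $O(V_k/\Delta^2)$ | yes |
| [4] | $3\eta/2+\Delta$ | $O(V_k/\Delta^2)$ | given an ERM oracle |
| **Theorem 5(a)** | $3\eta/2+\Delta$ | $O(V_k/\Delta^{4d^*+4})$ | yes |
| **Theorem 5(b)** | $3\eta/2+\Delta$ | $O(k^{4d^*}/\Delta^2)$ | yes |
| **Theorem 5(c)**, half-spaces | $3\eta/2+\Delta$ | $O(V_k\log^3(ek/\Delta)/\Delta^2)$ | yes |

Table 1: Learning compositions with constant confidence. The last four rows use randomized hypotheses.

When $\mathcal C=\mathcal H$, Theorem 4 may be compared with the lower bound $\Omega(V_k/\Delta+\eta/\Delta^2)$ of [7, Theorems 5 and 6], which holds for $V_k\ge3$, $\epsilon\le1/8$ and $\delta<1/342$. With the other parameters fixed, our sample size has the optimal order in $k$ for every class, and the optimal order in $\Delta$ when $\eta>0$. For constant $\delta$ and $\Delta=\Omega(\epsilon)$, it is optimal up to a power of $\log(1/\epsilon)$.

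Section 3 contains the information theoretic part of the work. We show there that deleting a suitable concept from a composition of size $j$ loses only an $O(1/j)$ fraction of its correlation with any weighted labeling. It follows that $V_{2k}=O(V_k)$ for every class. We use this to bound the complexity of *fractional compositions*, in which a total weight of $k$ is spread over any number of concepts. Sections 4 and 5 contain the algorithms.

Several ingredients come from earlier work. Separating positive from negative examples by a set cover of concepts goes back to [8], and our relaxation is a fractional form of that idea. Learning by Lipschitz extension appears in [17]. The inequality that we extract from our convex program is Blanc's [4]. He also observed that heavy points are the only obstacle to derandomizing a hypothesis. Algorithms that ignore contradictory examples are studied in [5]. Our contribution is a tractable relaxation with the same statistical complexity as the composed class, together with a rounding that keeps the exact threshold $2\eta$.

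Other efficient algorithms address different settings. Those of [14] assume a known distribution, or clean unlabeled examples from it. The sample-optimal agnostic learners of [10] are for particular planar classes, such as intersections of half-planes.

## 2 Preliminaries

Concepts are functions from an instance space $\mathcal X$ to $\{-1,1\}$, and we identify a concept with its set of positive points. We use a total order on $\mathcal X$ with efficient comparisons, such as the lexicographic order on the encodings of points. The order need have no relation to the concepts. We make the usual measurability assumptions.

### 2.1 Nasty Noise and Compositions

Fix a target $F$ and a distribution $D$ on $\mathcal X$. When the learner requests $N$ examples, a clean sample $S_g$ of $N$ independent examples $(x,F(x))$ with $x\sim D$ is drawn. An adversary who knows $F$, $D$, $S_g$ and the algorithm replaces $E$ of these by arbitrary labeled examples. The only constraint is that the marginal distribution of $E$ is binomial with parameters $N$ and $\eta$. The learner receives the resulting sample $S$. As in [7], it may then toss private coins.

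The error of a hypothesis $h$ is $\Pr_{x\sim D}[h(x)\ne F(x)]$. For a randomized hypothesis, or *coin rule* [9], the probability also includes the coin used for the prediction.

**Definition 1:** For a class $\mathcal H$, let $\mathcal H_k$ be the class of all functions $f(g_1,\dots,g_k)$ with $g_i\in\mathcal H$ and $f:\{-1,1\}^k\to\{-1,1\}$. The *cells* of $g_1,\dots,g_k$ are the classes of points on which all the $g_i$ take the same values. We write $V_k=\mathrm{VCdim}(\mathcal H_k)$.

Throughout, $\emptyset\ne\mathcal C\subseteq\mathcal H$, the target belongs to $\mathcal C_k$, and $d=\mathrm{VCdim}(\mathcal H)$ is a constant. **Constants in $O(\cdot)$ may depend on $d$, and on nothing else.** Since $\mathcal H_k$ contains both constant functions, $V_k\ge1$.

### 2.2 VC Theory Basics

The dual class of $\mathcal H$ consists of the functions $g\mapsto g(x)$, for $x\in\mathcal X$. Let $d^*$ be the maximum of $1$ and its VC-dimension. Then $d^*<2^{d+1}$ [1]. We fix the constants

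$$r=2d^*,\qquad c=2r+2 .$$

By Sauer's lemma, a class of VC-dimension $v$ gives at most $(m+1)^v$ labelings of $m$ points. Thus $\mathcal H_k$ gives at most $(m+1)^{dk}\,2^{(k+1)^{d^*}}$ labelings, and $V_k=O(k^{d^*}+k\log k)$. For half-spaces in $\mathbb R^n$, counting the faces of an arrangement gives $V_k=\Theta(k^n)$.

We use the following known results. In each, $v\ge1$ and the constants are absolute.

**Claim 1** [13]**:** If $P\subseteq\{-1,1\}^j$ has VC-dimension at most $v$, then at most $v|P|$ unordered pairs of vectors of $P$ differ in exactly one coordinate.

**Claim 2** [12]**:** For any class of VC-dimension at most $v$, any sequence of $m$ points and any $0<\beta\le1$, there is a set of $\exp(O(v\ln(e/\beta)))$ concepts such that every concept of the class differs from one of them in at most $\beta m$ positions.

**Claim 3** [11]**:** Every class of VC-dimension at most $v$ has a deterministic learning rule that achieves error at most $\alpha$, with probability at least $1-\beta$, from $O((v+\ln(1/\beta))/\alpha)$ noise-free examples.

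For a class $\mathcal M$ of real functions, define the Rademacher complexity

$$R_N(\mathcal M)=\sup_{z_1,\dots,z_N}\ \mathbb E\sup_{\mu\in\mathcal M}\frac1N\sum_i\sigma_i\mu(z_i),$$

where the $\sigma_i$ are independent uniform signs.

**Claim 4** (see [22, Chapter 5] and [20, Theorem 3.3 and Lemma 5.7])**:**

(a) A concept class of VC-dimension at most $v$ has $R_N=O(\sqrt{v/N})$.

(b) Suppose that $\mathcal M$ takes values in $[0,1]$, and that on any $N$ points it can be covered by $e^{H(a)}$ balls of radius $a$ in root-mean-square distance. Then
$$R_N(\mathcal M)=O\Big(N^{-1/2}\Big(1+\int_{N^{-1/2}}^1\sqrt{H(a)}\,da\Big)\Big).$$

(c) Let $\ell:\mathbb R\to[0,1]$ be $1$-Lipschitz. With probability at least $1-\delta$, for all $\mu\in\mathcal M$, the expectation of $\ell(F(x)\mu(x))$ under $D$ exceeds its average on $S_g$ by at most $2R_N(\mathcal M)+\sqrt{\ln(1/\delta)/(2N)}$.

## 3 Information Theoretic Bounds for Compositions

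### 3.1 Removing Concepts from a Composition

For a finite set $Z\subseteq\mathcal X$ and signed weights $\nu:Z\to\mathbb R$, let

$$\mathrm{cor}_j(\nu)=\max_{G\in\mathcal H_j}\sum_{z\in Z}\nu(z)G(z).$$

The next proof applies the coordinate-deletion argument of [12, 13] to these weights.

**Theorem 1:** For all $K\ge k\ge r$ and all $\nu$,
$$\mathrm{cor}_K(\nu)\le\frac{\binom Kr}{\binom kr}\,\mathrm{cor}_k(\nu).$$

**Proof:** Let $j>r$, and let $g_1,\dots,g_j$ attain $\mathrm{cor}_j(\nu)$. Let $P\subseteq\{-1,1\}^j$ be the set of patterns $(g_1(z),\dots,g_j(z))$ with $z\in Z$. Its VC-dimension is at most $d^*$. Write $\nu(p)$ for the total weight of the points with pattern $p$. The outer function is arbitrary, so
$$\mathrm{cor}_j(\nu)=\sum_{p\in P}|\nu(p)|.$$

Call two patterns an *edge in direction $i$* if they differ only in coordinate $i$. Deleting $g_i$ merges the two ends of each such edge, and merges nothing else. Merging $p$ and $p'$ decreases the sum above by at most $2\min(|\nu(p)|,|\nu(p')|)$.

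Apply Claim 1 to the sets $P_u=\{p\in P:|\nu(p)|>u\}$. Summing over the edges in all directions gives

$$\sum_{\{p,p'\}}\min(|\nu(p)|,|\nu(p')|)=\int_0^\infty\#\{\text{edges inside }P_u\}\,du\le d^*\int_0^\infty|P_u|\,du=d^*\,\mathrm{cor}_j(\nu).$$

One of the $j$ deletions therefore loses at most $(r/j)\,\mathrm{cor}_j(\nu)$. Hence

$$\mathrm{cor}_{j-1}(\nu)\ge\Big(1-\frac rj\Big)\mathrm{cor}_j(\nu)=\frac{\binom{j-1}r}{\binom jr}\,\mathrm{cor}_j(\nu).$$

Applying this for $j=K,\dots,k+1$ proves the theorem. □

**Corollary 2:**

(a) For all $K\ge k\ge1$, we have $V_K=O((K/k)^{2r}V_k)$.

(b) For $k\ge r$, the restriction of any $G\in\mathcal H_k$ to a finite set equals $\binom kr$ times a convex combination of restrictions of members of $\mathcal H_r$.

**Proof:** (a) Suppose first that $k\ge r$. The ratio in Theorem 1 is then at most $(eK/k)^r$. Take $m=V_K$ points shattered by $\mathcal H_K$, and let $\nu$ be independent uniform signs on them. Then $\mathrm{cor}_K(\nu)=m$ always. By Claim 4(a),
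$$m\le(eK/k)^r\,\mathbb E\,\mathrm{cor}_k(\nu)=O\big((K/k)^r\sqrt{V_km}\big),$$
which gives the bound. If $k<r$, apply this case to $r$ and $\max(K,r)$. The bound follows because $V_r=O(1)$ and $\max(K,r)/r\le K/k$.

(b) Otherwise, a separating hyperplane gives weights $\nu$ with $\sum_z\nu(z)G(z)>\binom kr\mathrm{cor}_r(\nu)$. This contradicts Theorem 1. □

Both results also hold for every nonempty subclass of $\mathcal H$, with the same $r$.

### 3.2 Fractional Compositions

**Definition 2:** A *weighting* is a finitely supported family $w=(w_g)_{g\in\mathcal H}$ of nonnegative numbers with sum at most $k$. It defines the pseudometric
$$\rho_w(x,x')=\sum_gw_g\,|g(x)-g(x')|.$$
A *fractional composition* is a function $\mu:\mathcal X\to[-1,1]$ for which some weighting satisfies $|\mu(x)-\mu(x')|\le\rho_w(x,x')$ for all $x,x'$. The class of fractional compositions is denoted $\mathcal L_k$.

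Putting weight $1$ on each of $g_1,\dots,g_k$ shows that $\mathcal H_k\subseteq\mathcal L_k$. We measure the size of $\mathcal L_k$ by covers that may fail on a few points.

**Definition 3:** Let $\Psi$ be a class of real functions, $a\ge0$ and $0<\beta\le1$. An *$(a,\beta)$-cover* of $\Psi$ on $z_1,\dots,z_m$ is a set of vectors in $\mathbb R^m$ with the following property. For every $\psi\in\Psi$, some vector $u$ in the set satisfies $|\psi(z_i)-u_i|\le a$ for all but at most $\beta m$ indices $i$. Let $\mathcal N(\Psi,a,\beta)$ be the supremum, over finite sequences of points, of the size of a smallest such cover.

**Lemma 1:** Suppose that all functions of $\Psi$ take values in one set of at most $t$ numbers, and that all their level sets belong to one class of VC-dimension at most $v$, where $v\geq 1$. Then $\ln\mathcal N(\Psi,0,\beta)=O(tv\ln(et/\beta))$.

**Proof:** Approximate each level set using Claim 2 with parameter $\beta/t$. Assign to a point the least value whose approximate level set contains it, or $0$ if there is none. This recovers the function wherever all the approximations are correct. □

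**Theorem 3:** For $0<a,\beta\le1$,
$$\ln\mathcal N(\mathcal L_k,a,\beta)=O\left(V_k\Big(\frac{\ln(e/\beta)}a\Big)^c\right).$$

**Proof:** Fix $z_1,\dots,z_m$ and $\mu\in\mathcal L_k$ with weighting $w$. Increasing the weights if necessary, assume that they sum to $k$. Then $\pi=w/k$ is a distribution on $\mathcal H$.

Regard each $z_i$ as a target in the dual class, with examples $(g,g(z_i))$ for $g\sim\pi$. Apply Claim 3 with error $a/(8k)$ and failure probability $\beta/2$. It gives a deterministic rule that uses
$$K=O\big((k/a)\ln(e/\beta)\big)$$
examples, and we may take $K\ge k$. By averaging, there is a choice of $g_1,\dots,g_K$ on which the rule succeeds for all but at most $\beta m/2$ of the targets $z_i$. Call the successful points *good*.

If two good points $z,z'$ lie in the same cell of $g_1,\dots,g_K$, the rule receives the same input for both. Its output is then within $a/(8k)$ of both targets. Therefore $\Pr_{g\sim\pi}[g(z)\ne g(z')]\le a/(4k)$, and
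$$|\mu(z)-\mu(z')|\le\rho_w(z,z')\le a/2 .$$

Define a function $\mu'$ that is constant on each cell. On a cell containing good points, choose one of them, $z$, and use a multiple of $a$ nearest to $\mu(z)$. On the other cells use $0$. Then $|\mu-\mu'|\le a$ at every good point.

The values of $\mu'$ lie in a fixed set of at most $4/a$ numbers, and its level sets belong to $\mathcal H_K$. Apply Lemma 1, with parameter $\beta/2$, to the class of all such functions. It gives
$$\ln\mathcal N(\mathcal L_k,a,\beta)=O\Big(\frac{V_K}a\ln\frac{8e}{a\beta}\Big).$$
By Corollary 2(a), $V_K=O(V_k(\ln(e/\beta)/a)^{2r})$. Also $\ln(8e/(a\beta))=O(\ln(e/\beta)/a)$. The theorem follows. □

### 3.3 From the Clean Sample to the Distribution

We need a margin bound suited to these covers. It is a technical tool, built from symmetrization as in [2] and chaining for relative deviations as in [16]. We include a full proof. Write $\widehat D$ for the empirical distribution of the points of $S_g$.

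**Lemma 2:** Let $v\ge1$, and suppose that $\ln\mathcal N(\Psi,a,\beta)\le v(\ln(e/\beta)/a)^c$ for all $0<a,\beta\le1$. Let $0<\gamma\le1$, $0<\Delta\le\epsilon\le1$ and $0<\delta<1$, and put
$$T=v\Big(\frac{\ln(e/\epsilon)}\gamma\Big)^c+\ln\frac e\delta .$$
There is a constant $C$, depending only on $c$, such that if $N\ge CT\epsilon/\Delta^2$ then the following holds with probability at least $1-\delta$. Every $\psi\in\Psi$ with $\widehat D(\psi\le\gamma)\le\epsilon$ satisfies
$$D(\psi\le0)\le\widehat D(\psi\le\gamma)+\Delta .$$

**Proof:** Suppose that $\psi$ violates the conclusion, and let $p=\widehat D(\psi\le\gamma)\le\epsilon$. Draw a second, independent sample of $N$ points, with empirical distribution $\widehat D'$. The variable $N\widehat D'(\psi\le0)$ stochastically dominates a binomial variable with mean $(p+\Delta)N$ and variance at most $2\epsilon N$. For $C\ge16$, Chebyshev's inequality shows that it is at least $(p+\Delta/2)N$ with probability at least $1/2$. It therefore suffices to bound by $\delta/2$ the probability that some $\psi\in\Psi$ satisfies

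$$\widehat D(\psi\le\gamma)\le\epsilon\quad\text{and}\quad\widehat D'(\psi\le0)-\widehat D(\psi\le\gamma)\ge\Delta/2.\tag{1}$$

Fix the points $z_1,\dots,z_{2N}$ of the two samples. By symmetry, we may let independent fair coins decide, for each $i$, which of $z_i,z_{N+i}$ goes to the first sample. Set
$$a_j=\frac\gamma{8(j+1)^2},\qquad\tau_j=2(a_0+\dots+a_j)<\frac\gamma2,\qquad\beta_j=\epsilon4^{-j},$$
and let $J$ be the least index with $2N\beta_J<1$. Before tossing the coins, fix a smallest $(a_j,\beta_j)$-cover on the $2N$ points for each $j\le J$.

*A chain of sets.* Given $\psi$, let $u^j$ be its approximation in the $j$-th cover. Let $X_j$ be the set of indices where $|\psi(z_i)-u^j_i|>a_j$. Then $|X_j|\le2N\beta_j$, and $X_J=\emptyset$.

Let $B_0=\{i:u^0_i\le\gamma/2\}$. For $j\geq1$, obtain $B_j$ from $B_{j-1}$ by

- adding every $i$ with $u^j_i\le\gamma/2-\tau_{j-1}-a_j$, and
- removing every $i$ with $u^j_i>\gamma/2+\tau_{j-1}+a_j$.

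For every $j$ and every $i\notin X_j$, the definitions give

$$\psi(z_i)\le\tfrac\gamma2-\tau_j\ \Rightarrow\ i\in B_j,\qquad\psi(z_i)>\tfrac\gamma2+\tau_j\ \Rightarrow\ i\notin B_j.\tag{2}$$

In particular,

$$\{i:\psi(z_i)\le0\}\subseteq B_J\subseteq\{i:\psi(z_i)\le\gamma\}.\tag{3}$$

Consider an index $i\notin X_j\cup X_{j-1}$. If it meets the condition for being added at step $j$, then $\psi(z_i)\le\gamma/2-\tau_{j-1}$, so by (2) it was already in $B_{j-1}$. Likewise, if it meets the condition for being removed, it was already absent. Hence

$$|B_j\triangle B_{j-1}|\le10\epsilon N4^{-j}\qquad\text{and}\qquad|B_0|\le|B_J|+4\epsilon N.\tag{4}$$

*A union bound.* Let $\mathcal B_0$ be the family of all possible sets $B_0$. For $j\ge1$, let $\mathcal B_j$ be the family of all possible sets $B_j\setminus B_{j-1}$ and $B_{j-1}\setminus B_j$. These families do not depend on the coins. Their members are determined by $u^0,\dots,u^j$, so
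$$\ln|\mathcal B_j|=O\big((j+1)^{3c+1}\,v\,(\ln(e/\epsilon)/\gamma)^c\big).$$

For a set $B$ of indices, let $Y(B)$ be the number of its members in the second sample minus the number in the first. This is a sum of at most $|B|$ independent uniform signs. By Hoeffding's inequality, with probability at least $1-\delta/2$, all $j\le J$ and all $B\in\mathcal B_j$ satisfy
$$|Y(B)|\le\sqrt{2|B|\ln\big(2^{j+3}|\mathcal B_j|/\delta\big)}=O\Big(\sqrt{|B|\,T\,(j+1)^{3c+1}}\Big).$$

Assume this event. Sum along the chain, using (4) and the convergence of $\sum_j2^{-j}(j+1)^{(3c+1)/2}$. For every $\psi$ we obtain
$$Y(B_J)\le O\Big(\sqrt{T(|B_J|+\epsilon N)}\Big).$$

If $\psi$ satisfies (1), then by (3) the number $Y=Y(B_J)$ satisfies $Y\ge\Delta N/2$ and $|B_J|\le Y+2\epsilon N$. Thus $Y^2=O(T(Y+\epsilon N))$, so $Y=O(T+\sqrt{T\epsilon N})$. Since $T\le\Delta^2N/(C\epsilon)\le\Delta N/C$, this is less than $\Delta N/2$ when $C$ is large enough. Hence no $\psi$ satisfies (1). □

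## 4 Composition Theorem for Deterministic Hypotheses

### 4.1 Consistency Algorithms and a Convex Program

Our computational assumption is that of [7]: the pair $(\mathcal C,\mathcal H)$ has a polynomial-time *consistency algorithm*. Given a labeled set that is consistent with a member of $\mathcal C$, it returns a consistent member of $\mathcal H$ that can be evaluated efficiently. Such an algorithm can be built from a PAC algorithm that learns $\mathcal C$ from $\mathcal H$ [6]. If it is randomized, repetition makes its failure probability negligible.

For a finite set $Q$, we can then compute in polynomial time a list $\mathcal H(Q)\subseteq\mathcal H$ such that every $g\in\mathcal C$ agrees on $Q$ with a member of the list [6]. To do so, insert the points one at a time. Try both extensions of each current labeling, and retain those for which the algorithm returns a consistent hypothesis. By Sauer's lemma, at most $(|Q|+1)^d$ labelings are retained at each stage.

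All our algorithms minimize the same convex function. Let $L(t)=\max(0,\frac12-t)$. Given examples $(x_i,y_i)$ with point set $Q$, and a function $\mu:Q\to[-1,1]$, put

$$t_i=y_i\mu(x_i),\qquad\Phi(\mu)=\sum_i\big(L(t_i)^2+1-t_i\big).$$

Replace each $L(t_i)$ by a variable that is at least $0$ and at least $\frac12-t_i$. Minimizing $\Phi$ under rational linear constraints then becomes a convex quadratic program, which can be solved exactly in polynomial time [15].

The first inequality below is Blanc's condition [4, Claims 3.1 and 3.2]. We derive it from optimality over an arbitrary convex set, so that it applies to relaxations.

**Lemma 3:** Let $\mathcal K\subseteq[-1,1]^Q$ be a convex set containing the restriction of $F$ to $Q$, and let $\mu$ minimize $\Phi$ over $\mathcal K$. Let $b$ be the number of examples with $y_i\ne F(x_i)$. Then
$$\sum_{i:\,y_i=F(x_i)}L(t_i)\le\frac b2\qquad\text{and}\qquad\sum_i(1-t_i)\le\frac{17b}4 .$$

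**Proof:** Write $L_i=L(t_i)$ and $f_i=y_iF(x_i)$. The derivative of $L(t)^2+1-t$ is $-(2L(t)+1)$. Moving from $\mu$ toward $F$ cannot decrease $\Phi$, so $\sum_i(2L_i+1)(f_i-t_i)\le0$. Equivalently,

$$\sum_i\big[(2L_i+1)f_i+2L_i-1\big]\le\sum_i\big[2L_i(1+t_i)-(1-t_i)\big].$$

A term on the right equals $-2t_i^2$ if $t_i\le\frac12$, and $t_i-1$ otherwise. The right side is therefore at most $0$. A term on the left equals $4L_i$ if $f_i=1$, and $-2$ if $f_i=-1$. This proves the first inequality.

The second follows from $\Phi(\mu)\le\Phi(F)=(\frac94+2)b$. □

### 4.2 An Efficient Algorithm

The algorithm finds the fractional composition $\mu$ that minimizes $\Phi$, and then rounds it. As an informal example, let $\mathcal H$ be the class of half-lines. A composition is a function on the line with at most $k$ sign changes. A fractional composition is a step function into $[-1,1]$ of total variation at most $2k$. It may have very many steps, but it can make only $O(k)$ swings of any constant height. Theorem 3 plays the role of this observation for a general class.

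To use Lemma 2, we need a constant margin on all but $2E$ of the clean examples. The function $\mu$ need not have such a margin, so we shift it randomly up or down on a few intervals of the order on $\mathcal X$. The shift leaves some slack in expectation. To obtain concentration, we first cancel contradictory examples and then memorize a few points.

**Algorithm NastyFractional:**

1. Request a sample $S$ of size $N$. While it contains two examples $(x,1)$ and $(x,-1)$, delete both. Let $S'$ be the remaining sample and $Q$ its set of points.
2. Compute $\mathcal H(Q)$. Minimize $\Phi$ on $S'$ over all $\mu:Q\to[-1,1]$ and all weightings $w$ supported on $\mathcal H(Q)$, subject to
$$|\mu(x)-\mu(x')|\le\rho_w(x,x')\qquad\text{for all }x,x'\in Q.$$
3. Extend $\mu$ to $\mathcal X$ by
$$\mu(x)=\min\Big(1,\ \min_{z\in Q}\big(\mu(z)+\rho_w(x,z)\big)\Big).$$
4. Call an example of $S'$ *uncertain* if $t_i\le1/5$, and let $U$ be the number of uncertain examples. Let $q=\lceil648\ln(3/\delta)\rceil$. Sort the uncertain examples by their points, and mark the point of every $\lceil U/q\rceil$-th one as a *pivot*. If $U=0$, there are no pivots.
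5. Define $s:\mathcal X\to\mathbb R$ as follows. At a pivot whose label in $S'$ is $y$, set $s=2y$. The pivots divide the rest of $\mathcal X$ into intervals. On each interval, independently, let $s$ be the constant $3/20$ or $-3/20$, with equal probability.
6. Output $h=\mathrm{sign}(\mu+s)$, with $\mathrm{sign}(0)=1$.

By Step 1, each pivot has only one label in $S'$. The coins are tossed only once, so $h$ is a deterministic hypothesis.

**Theorem 4:** Let $\mathcal H$ have constant VC-dimension $d$, and let $(\mathcal C,\mathcal H)$ have a polynomial-time consistency algorithm. Let $k\ge1$, $\eta\ge0$, $\Delta>0$, $\epsilon=2\eta+\Delta\le1$ and $0<\delta<1$. There is a constant $C_d$, depending only on $d$, such that if
$$N\ge C_d\;\epsilon\ln^c\!\Big(\frac e\epsilon\Big)\cdot\frac{V_k+\ln(1/\delta)}{\Delta^2},$$
then NastyFractional learns $\mathcal C_k$ under nasty noise of rate $\eta$, with error less than $\epsilon$ and confidence $1-\delta$. Its running time, and the time to evaluate $h$, are polynomial in $N$.

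In particular, since $\epsilon\ln^c(e/\epsilon)=O(1)$, a sample of size $O((V_k+\ln(1/\delta))/\Delta^2)$ suffices. The time is then polynomial in $k$, $1/\Delta$ and $\ln(1/\delta)$.

We first show that the rounding provides the required margin.

**Lemma 4:** Fix $S_g$ and $S$, and let $\psi=F\cdot(\mu+s)$. With probability at least $1-\delta/3$ over the coins of Step 5, at most $2E$ examples of $S_g$ have $\psi\le1/20$.

**Proof of Lemma 4:** The constraints of Step 2 are linear in $(\mu,w)$, so the feasible functions $\mu$ form a convex set. This set contains $F=f(g_1,\dots,g_k)$: put weight $1$ on a representative in $\mathcal H(Q)$ of each $g_i$. Thus Lemma 3 applies to $S'$.

Let $b$ be the number of incorrectly labeled examples of $S'$. Each uncertain example has $1-t_i\ge4/5$, so $U\le\frac54\cdot\frac{17}4b\le6b$.

Let $Z$ count the correctly labeled examples of $S'$ with $\psi\le1/20$. For a correctly labeled example, $\psi(x_i)=t_i+y_is(x_i)$. There are four cases.

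- If $x_i$ is a pivot, then $\psi(x_i)\ge1$, and the example is not counted.
- Otherwise, if $t_i>1/5$, then $\psi(x_i)>1/20$, and it is not counted.
- Otherwise, if $t_i>-1/10$, it is counted with probability $1/2$, and $L(t_i)\ge3/10$.
- Otherwise it is counted with probability $1$, and $L(t_i)\ge3/5$.

In every case the probability is at most $\frac53L(t_i)$. By Lemma 3, $\mathbb EZ\le\frac56b$.

If $U=0$, then $Z=0$. Otherwise $b>0$. Each interval of Step 5 contains at most $\lceil U/q\rceil-1\le U/q$ uncertain examples. Thus $Z$ is a sum of independent variables, one for each interval, whose squared ranges sum to at most $U^2/q\le36b^2/q$. Hoeffding's inequality gives
$$\Pr[Z>b]\le\exp\Big(-\frac{2(b/6)^2q}{36b^2}\Big)=e^{-q/648}\le\frac\delta3 .$$

Assume that $Z\le b$, and let $P$ be the number of pairs deleted in Step 1. Each pair has one correct and one incorrect label. All incorrect labels were supplied by the adversary, so $P+b\le E$.

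An example of $S_g$ with $\psi\le1/20$ was replaced by the adversary, or is the correct member of a deleted pair, or is counted by $Z$. The number of such examples is at most $E+P+b\le2E$. □

**Proof of Theorem 4:** The program in Step 2 has $O(N^d+N)$ variables and polynomially many constraints, so it is solved in polynomial time. The other steps, and the evaluation of $h$, are clearly polynomial.

Step 3 is McShane's extension [18], truncated at $1$. By the constraints of Step 2, it agrees with the original $\mu$ on $Q$. Its values lie in $[-1,1]$, and it is a minimum of functions that are $1$-Lipschitz with respect to $\rho_w$. Hence $\mu\in\mathcal L_k$.

There are at most $q$ pivots. So $s$ belongs to the class $\mathcal S_q$ of step functions with at most $2q+1$ pieces and values in $\{\pm3/20,\pm2\}$. The level sets of these functions have VC-dimension at most $4q+2$. By Lemma 1, $\ln\mathcal N(\mathcal S_q,0,\beta)=O(q\ln(e/\beta))$.

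Consequently, $\psi$ belongs to the class
$$\Psi=\{F\cdot(\mu+s):\mu\in\mathcal L_k,\ s\in\mathcal S_q\},$$
which does not depend on the sample. By Theorem 3,
$$\ln\mathcal N(\Psi,a,\beta)\le\ln\mathcal N(\mathcal L_k,a,\tfrac\beta2)+\ln\mathcal N(\mathcal S_q,0,\tfrac\beta2)=O\left((V_k+q)\Big(\frac{\ln(e/\beta)}a\Big)^c\right).$$

For $C_d$ large enough, Lemma 2 therefore applies to $\Psi$ with margin $1/20$, deviation $\Delta/3$ and failure probability $\delta/3$. Its conclusion concerns only $S_g$ and holds for all of $\Psi$ at once, so the adversary's choices do not affect it.

Finally, by Bernstein's inequality,

$$\Pr\big[E>(\eta+\Delta/6)N\big]\le\exp\Big(-\frac{\Delta^2N}{72(\eta+\Delta)}\Big)\le\frac\delta3.\tag{5}$$

With probability at least $1-\delta$, none of the three failures in Lemma 2, Lemma 4 and (5) occurs. Then $\widehat D(\psi\le1/20)\le2E/N\le2\eta+\Delta/3\le\epsilon$. The hypothesis errs only where $\psi\le0$, so
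$$\Pr_D[h\ne F]\le D(\psi\le0)\le2\eta+\frac{2\Delta}3<\epsilon.\qquad\square$$

## 5 Composition Theorem for Randomized Hypotheses

We now approach the optimal error $3\eta/2$ of [4]. The following algorithm is parameterized by a convex relaxation of the target class.

**Algorithm NastyCoin:**

1. Request a sample $S$ of size $N$, and let $Q$ be its set of points.
2. Minimize $\Phi$ on $S$ over a convex set $\mathcal K\subseteq[-1,1]^Q$ that contains the restrictions of all members of $\mathcal C_k$. Extend the minimizer $\mu$ to $\mathcal X$.
3. Output the coin rule that predicts $1$ at $x$ with probability $\frac12+\mu(x)$, truncated to $[0,1]$.

**Theorem 5:** Let $(\mathcal C,\mathcal H)$ be as in Theorem 4, and let $\epsilon=\frac32\eta+\Delta\le1$ with $\Delta>0$. For each of the following sample sizes, there is an implementation of NastyCoin that runs in time polynomial in $N$ and learns $\mathcal C_k$ under nasty noise of rate $\eta$, with error less than $\epsilon$ and confidence $1-\delta$.

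(a) $\displaystyle N=O\Big(\frac\epsilon{\Delta^2}\Big(V_k\Big(\frac\epsilon\Delta\ln\frac e\epsilon\Big)^c+\ln\frac1\delta\Big)\Big)$.

(b) $\displaystyle N=O\Big(\frac{k^{4d^*}+\ln(1/\delta)}{\Delta^2}\Big)$.

(c) $\displaystyle N=O\Big(\frac{k^n\ln^3(ek/\Delta)+\ln(1/\delta)}{\Delta^2}\Big)$, if $\mathcal C=\mathcal H$ is the class of open or closed half-spaces in $\mathbb R^n$, with $n$ fixed.

For example, for constant confidence and any $\epsilon\ge1.51\eta$, part (a) uses $O((V_k/\epsilon)\ln^c(e/\epsilon))$ examples. This is the noise-free sample size up to a power of $\ln(e/\epsilon)$.

**Proof:** Put $t(x)=F(x)\mu(x)$ and $\ell(t)=\min(1,L(t))$. The coin rule errs at $x$ with probability $\ell(t(x))$. In all three cases, (5) lets us assume that $E\le(\eta+\Delta/6)N\le\epsilon N$.

The examples that were not replaced are correctly labeled members of $S$, and $S$ has at most $E$ incorrect labels. By Lemma 3, the sum of $L(t(x))$ over the examples that were not replaced is at most $E/2$. Each replaced example has $\ell\le1$. Therefore

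$$\mathbb E_{\widehat D}\,\ell(t)\le\frac{3E}{2N}\le\frac32\eta+\frac\Delta4.\tag{6}$$

It remains to choose $\mathcal K$ and pass from $\widehat D$ to $D$.

*Part (a).* Use the program and the extension from Steps 2 and 3 of NastyFractional, applied to $S$. Then $\mu\in\mathcal L_k$.

Let $m=\lceil136\epsilon/\Delta\rceil$, $\gamma=1/m$ and $\theta_j=-\frac12+j\gamma$ for $1\le j\le m$. The number $\ell(t)$ is the length of the set of $\theta\in[-\frac12,\frac12]$ with $t\le\theta$. Counting grid points gives

$$\ell(t)\le\gamma\sum_j\mathbf 1[t\le\theta_j],\qquad\gamma\sum_j\mathbf 1[t\le\theta_j+\gamma]\le\min\big(1,\ L(t)+2\gamma\,\mathbf 1[t\le\tfrac34]\big).\tag{7}$$

By Lemma 3, at most $17E$ examples of $S$ have $t_i\le3/4$. Hence, for every $j$,
$$\widehat D(t\le\theta_j+\gamma)\le\epsilon':=\min(1,18\epsilon).$$

Each of the $m$ classes $\{F\mu-\theta_j:\mu\in\mathcal L_k\}$ has the same covering numbers as $\mathcal L_k$. Apply Lemma 2 to each, with $\epsilon'$ in place of $\epsilon$, margin $\gamma$, deviation $\Delta/4$ and failure probability $\delta/(2m)$. By Theorem 3, the stated $N$ suffices. Using (7),

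$$\mathbb E_D\,\ell(t)\le\gamma\sum_j\widehat D(t\le\theta_j+\gamma)+\frac\Delta4\le\frac{E+E/2+34\gamma E}N+\frac\Delta4\le\frac32\eta+\frac{3\Delta}4 .$$

*Part (b).* Let $W=\binom{\max(k,r)}r\le k^r$. Enumerate all boolean functions $G$ of $r$ members of $\mathcal H(Q)$. There are polynomially many. Let $\mathcal K$ consist of the restrictions to $Q$ of the functions
$$\mu=\sum_Ga_GG,\qquad a_G\ge0,\qquad\sum_Ga_G=W,\qquad|\mu|\le1\text{ on }Q.$$
The same formula defines $\mu$ on all of $\mathcal X$. By Corollary 2(b), applied to $\mathcal H(Q)$, the set $\mathcal K$ contains the restriction of $F$.

The function $\mu$ lies in $W$ times the convex hull of $\mathcal H_r$. This class has Rademacher complexity $WR_N(\mathcal H_r)=O(W/\sqrt N)$. For the stated $N$, Claim 4(c) shows that, with probability at least $1-\delta/2$, the error exceeds the left side of (6) by at most $\Delta/2$.

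*Part (c).* Let $\mathcal A$ be the class of intersections of $2n+1$ half-spaces. It has constant VC-dimension and contains all relatively open simplices. We claim that, on $Q$, the positive set of $F$ is a disjoint union of at most
$$M=2^{2n+1}(k+n+1)^n=O(k^n)$$
members of $\mathcal A$.

To see this, enclose $Q$ in a large simplex, cut it by the $k$ hyperplanes of the target, and take the barycentric subdivision. The target is constant on each resulting relatively open simplex. These simplices correspond to chains of faces. A maximal chain is determined by an ordered $n$-tuple of the $k+n+1$ hyperplanes, which specifies the affine hulls of its faces, together with $n$ choices of a side. Each maximal chain has at most $2^{n+1}$ subchains. This proves the claim.

Let $A$ range over the intersections of $2n+1$ members of $\mathcal H(Q)$. Let $\mathcal K$ consist of the restrictions of $2p-1$ to $Q$, where
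$$p=\sum_Aa_A\mathbf 1_A,\qquad a_A\ge0,\qquad\sum_Aa_A\le M,\qquad p\le1\text{ on }Q.$$
By the claim, $\mathcal K$ contains the restriction of $F$. Extend the minimizer to $\mathcal X$ by $\mu=2\min(p,1)-1$.

Let $\mathcal M$ be the class of all functions $\min(p,1)$, where $p$ is a nonnegative combination of indicators from $\mathcal A$ of total weight at most $M$. This class does not depend on the sample. We cover it by Maurey's sampling method [21].

Draw $m$ independent sets $A_1,\dots,A_m$, choosing $A$ with probability $a_A/M$ and the empty set with the remaining probability. The function $\hat p=\frac Mm\sum_j\mathbf 1_{A_j}$ has mean $p(x)$ and variance at most $Mp(x)/m$ at each $x$. Moreover,
$$|\min(\hat p,1)-\min(p,1)|\le\frac{|\hat p-p|}{\max(p,1)} .$$
This is immediate if $p\le1$ or $\hat p\ge1$. Otherwise it follows from $1-\hat p\le1-\hat p/p$. The expected square of the left side is thus at most $M/m$ at every point.

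Take $m=\lceil M/a^2\rceil$. On any $N$ points, some choice of $\min(\hat p,1)$ is within root-mean-square distance $a$ of $\min(p,1)$. By Sauer's lemma, there are only $(N+1)^{O(m)}$ choices on these points. Claim 4(b) applies with $H(a)=O(M\ln(N+1)/a^2)$, and gives
$$R_N(\mathcal M)=O\Big(\sqrt{M\ln^3(N+1)/N}\Big).$$
The function $\mu$ lies in $2\mathcal M-1$, whose Rademacher complexity is twice this. For the stated $N$, Claim 4(c) and (6) finish the proof as in part (b). □

## 6 Conclusion

For every class covered by the composition theorem of [7], error $2\eta+\Delta$ can be achieved in polynomial time from $O((V_k+\log(1/\delta))/\Delta^2)$ examples. As in that theorem, the base dimension $d$ must be constant. Our constants, and the degree of the polynomial running time, grow with it. When the consistency algorithm is improper, the bound refers to compositions of its hypothesis class $\mathcal H$.

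For randomized hypotheses our results are less complete. Theorem 5 gives error $3\eta/2+\Delta$ with linear dependence on $V_k$, or with quadratic dependence on $1/\Delta$. It combines the two, up to logarithms, only for half-spaces. We do not know whether $O(V_k/\Delta^2)$ examples suffice for a polynomial-time algorithm at this error for every class of constant VC-dimension.
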